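# SPARSE FUNCTIONAL DATA ANALYSIS OF SATELLITE IMAGES UNDER INFORMATIVE CLOUD COVER: MINIMAX RATES AND IMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional methods for filling gaps in satellite images usually assume that clouds are independent of the surface they hide. This paper allows arbitrary dependence, subject to a visibility condition: given the state of the year, each pixel is visible with average probability at least $p$ over every period of length at least $\ell$. The yearly curves are Hölder smooth of order $r$, the constants $r,p,\ell$ are known, and acquisition times are i.i.d. with a known density, independently of the surface. With $n$ years and $N$ images per year, the minimax pointwise error for the all-sky mean is, up to logarithmic factors,

$$n^{-1/2}+\ell^r+e^{-\kappa N}+N^{-r}\exp\Big\{-2\sqrt{r\kappa\log_+(nN^{-2r})}\Big\},\qquad \kappa=\log\frac{1+\sqrt p}{1-\sqrt p}.$$

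If the number of images is Poisson with mean $N$, the third term disappears and the covariance has the same rate. For a fixed Poisson mean, we also select among finitely many bounded imputation rules with an oracle inequality for the distance to the ideal conditional expectation. None of the bounds depends on the number of pixels.

*Keywords and phrases:* Clear-sky bias, Imputation, Missing not at random, Sparse functional data, Minimax rate, Chebyshev polynomial.

## 1. Introduction.

Optical and thermal satellites see the ground only under a clear sky. The weather that hides a pixel also affects its temperature, moisture and snow cover, so visible pixels need not represent hidden ones. The resulting error is called clear-sky bias, and it is commonly assessed with a second instrument (Ermida et al., 2019). We ask whether it can be removed using the cloudy record alone.

Zhu, Zhu and Dai (2022) introduced a functional model for such records. Each year is a random surface that is imaged at a few random times, through clouds and with noise. Their STFIT algorithm estimates a mean and covariances in order to approximate the conditional expectation of the surface given that year's data. Their theory requires the clouds to be independent of the surface.

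The same independence underlies the standard theory of sparse and partially observed curves (Yao, Müller and Wang, 2005; Kraus, 2015; Zhang and Wang, 2016). Under it, the minimax error for an $r$-smooth mean is $n^{-1/2}+(nN)^{-r/(2r+1)}$ (Cai and Yuan, 2011). Without it, pooled smoothers are in general inconsistent.

Existing remedies restrict the dependence or the process. Weighting methods model the observation intensity through observed quantities (Lin, Scharfstein and Rosenheck, 2004; Koerner et al., 2026). Joint models link it to the outcome through a specified latent structure (Diggle, Menezes and Su, 2010; Weaver, Xiao and Lu, 2023; Xu et al., 2024). Other approaches use derivatives of densely observed curves (Liebl and Rameseder, 2019), Gauss–Markov dynamics (Aue, Hörmann and Ofner, 2026), or shadow variables with a range condition (Díaz, 2026). To our knowledge, the minimax rate for unrestricted dependence has not been determined.

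In this paper, we keep the random acquisition times of Zhu, Zhu and Dai (2022) and drop the independence of the clouds. We assume smooth sample paths and the visibility condition stated in the abstract. Theorem 1 then gives the pointwise minimax rate for the mean for all $n$, $N$ and $\ell$, up to logarithmic factors. Three consequences stand out when $\ell=0$.

1. With a Poisson number of images of fixed mean, the bias can be removed. The minimax error is $\exp\{-2\sqrt{r\kappa\log n}+O(\log\log n)\}$, which is smaller than every power of $1/\log n$ and larger than every power of $1/n$.
2. With exactly $N$ images per year, the mean is not identified. The ambiguity is exponentially small in $N$, although the gaps between images have length of order $1/N$.
3. Once $N\ge n^{1/(2r)}$, the rate $n^{-1/2}$ is attained up to logarithms, however informative the clouds are.

For Poisson numbers of images, Theorems 2 and 3 extend the analysis to the covariance and to imputation.

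Several of our tools are borrowed. Pairing polynomial approximation and unbiased estimation with moment-matching lower bounds goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) use Chebyshev polynomials in this way, and Zeng et al. (2024) use moment matching for inverse propensities. Multiscale U-statistic corrections appear in Robins et al. (2008), and related bias corrections for short panels in Dhaene and Weidner (2023). Qualitative identifiability in the Poisson case with $\ell=0$ is to be expected, since a Cox process determines the law of its directing measure (Last and Penrose, 2018). The contributions here are the rate, the telescoping construction that attains the constant in its exponent, and its use for imputation.

Section 2 describes the motivating data, and Section 3 the model. Section 4 gives the procedures, Section 5 the theory, and Section 6 the limitations. Conditions and proofs are in the Appendix.

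## 2. Data and background.

Each of the two Landsat sites analyzed by Zhu, Zhu and Dai (2022) has 660 acquisitions over 16 years, or about 41 per year. More than half of them contain no usable pixel. With so much missing, a modest dependence between clouds and ground can matter.

These data separate two sources of missingness. The satellite decides when to look, and the weather decides what is seen. The first can reasonably be treated as independent of the surface, and our analysis rests on it. This paper is theoretical and does not reanalyze the images.

## 3. Data Models.

### 3.1. Notations and Conventions.

Time is rescaled to $[0,1]$. Fix $r>0$, put $d=\lceil r\rceil$, and let $\mathcal P$ be the polynomials of degree at most $d-1$. The Hölder norm $\|x\|_r$ is the largest of $\|x\|_\infty,\dots,\|x^{(d-1)}\|_\infty$ and the Hölder constant of $x^{(d-1)}$ with exponent $r-d+1$. Write $\log_+=\max(\log,0)$. For $p\in(0,1)$, set

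$$\rho=\frac{1-\sqrt p}{1+\sqrt p}=e^{-\kappa},\qquad q_k(z)=\frac{1}{\cosh(k\kappa)}\,\mathsf T_k\Big(\frac{1+p-2z}{1-p}\Big),\tag{1}$$

where $\mathsf T_k$ is the Chebyshev polynomial of degree $k$. Then $q_0\equiv1$, $q_k(0)=1$, and $|q_k|\le2\rho^k$ on $[p,1]$.

Unless stated otherwise, constants $c,C>0$ depend only on $r$, $p$, the noise level $\sigma$ and the bounds on the time density. They may change from line to line.

### 3.2. Observation Models.

Let $S_D$ be a finite set of pixels. Year $i$ has a latent state $W_i$, which includes the surface $X_i(s,t)$ and any weather variables. Its $j$th acquisition has a time $T_{ij}$, a visible set $O_{ij}\subset S_D$, and values

$$Y_{ij}(s)=X_i(s,T_{ij})+\epsilon_{ij}(s),\qquad s\in O_{ij}.$$

Call these together the record $Z_{ij}$, and let $\mathcal D_i=\{Z_{ij}:j\le N_i\}$. In the *fixed design* $N_i=N$. In the *Poisson design* $N_i$ is Poisson with mean $N$. Given $W_i$, the records are i.i.d., and their times have a known density $f_T$.

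Define the visibility $\pi_i(s,u)=P(s\in O_{ij}\mid W_i,T_{ij}=u)$. It is unknown, random, and may depend on the whole surface. We require only that

$$\int_I\pi_i(s,u)\,du\ge p|I|\quad\text{for every interval }I\subset[0,1]\text{ with }|I|\ge\ell.\tag{2}$$

For $\ell=0$, this says that every acquisition has probability at least $p$ of showing the pixel. For $\ell>0$, it allows persistent clouds. For example, $W_i$ may contain a continuous-time cloud process with any joint law with the surface, provided each pixel is clear for a fraction $p$ of every period of length at least $\ell$. Pairs of pixels need never be visible together.

The targets are the all-sky mean $\mu(s,t)=EX_1(s,t)$, the covariance $G=\operatorname{cov}\{X_1(s,t),X_1(s',t')\}$, and the conditional expectation of the surface given a year's data. A pooled smoother instead targets $E\{\pi_1(s,t)X_1(s,t)\}/E\pi_1(s,t)$.

## 4. Estimation and imputation procedure.

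### 4.1. Overview.

Dividing by the visibility would remove the bias, but a sparse year does not allow its visibility to be estimated well. Powers of the average visibility in a window can nevertheless be estimated without bias, by counting clusters of visible acquisitions. We therefore replace division by a polynomial.

Short windows follow the curve closely, but they rarely contain the large clusters that a high degree requires. Long windows have the opposite properties. We combine all window lengths into a *pseudo-value* for each year. A pseudo-value is noisy but almost unbiased given $W_i$, and averaging over years removes the noise.

### 4.2. Pseudo-values.

Fix $(s,t)$, drop the year index, and write $x=X(s,\cdot)$ and $\pi=\pi(s,\cdot)$. For an integer $K\ge1$, define nested windows containing $t$ by

$$h_k=\rho^{(K-k)/r},\qquad I_k=t+h_k([0,1]-t),\qquad k=0,\dots,K.\tag{3}$$

Suppose first that $r\le1$. Put $H_k=h_k^{-1}\int_{I_k}\pi$ and $a_k=h_k^{-1}\int_{I_k}\pi x$, and define

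$$\theta_k=\frac{q_{k-1}(H_{k-1})-q_{k-1}(H_k)}{H_{k-1}-H_k}(a_{k-1}-a_k)+\frac{q_{k-1}(H_k)-q_k(H_k)}{H_k}\,a_k .\tag{4}$$

Both ratios are polynomials, of size $\rho^k$ up to powers of $k$. For $x\equiv1$, the sum $\sum_k\theta_k$ telescopes to $1-q_K(H_K)$. The variation of $x$ on $I_k$ contributes about $\rho^kh_k^r=\rho^K$ to $\theta_k$. Hence $\sum_k\theta_k$ is within about $\rho^K$ of $x(t)$. Subsection A.1 defines $\theta_k$ for every $r$.

In all cases, $\theta_k$ is a polynomial of degree at most $k$ in a vector $\mathbf m_k=E\{\mathbf v_k(Z)\mid W\}$, where $\mathbf v_k(Z)$ is computed from one record. Write $\theta_k=\sum_{l=1}^k\Phi_{kl}(\mathbf m_k,\dots,\mathbf m_k)$ with symmetric $l$-linear forms $\Phi_{kl}$. The pseudo-value is

$$\check X_K(s,t)=\sum_{k=1}^K\sum_{l=1}^k\frac1{N_{[l]}}\sum_{j_1,\dots,j_l\ \mathrm{distinct}}\Phi_{kl}\{\mathbf v_k(Z_{j_1}),\dots,\mathbf v_k(Z_{j_l})\}.\tag{5}$$

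Here $N_{[l]}=N^l$ in the Poisson design. In the fixed design, $N_{[l]}=N(N-1)\cdots(N-l+1)$ and we need $K\le N$. In both designs, $E(\check X_K\mid W)=\sum_k\theta_k$. We set $\check X_0=0$.

### 4.3. Mean and covariance estimation.

The mean estimate $\hat\mu(s,t)$ averages (5) over years and is then truncated to $[-1,1]$.

For the covariance in the Poisson design, split each year's records into two halves by independent coin flips. The halves are independent given $W$. For $a=0,\dots,A$, let $U_a$ be a pseudo-value at $(s,t)$ from the first half, tuned to have second moment about $e^a$. Define $U'_a$ in the same way at $(s',t')$ from the second half. Following the combination rule of Smolyak (1963), put

$$S=\sum_{a+a'=A}U_aU'_{a'}-\sum_{a+a'=A-1}U_aU'_{a'}.\tag{6}$$

The estimate $\hat G$ is the average of $S$ over years minus $\hat\mu(s,t)\hat\mu(s',t')$. The tuning is specified in Subsection A.3.

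### 4.4. Missing values imputation.

Fix a pixel $s$. Let the target date be $\tau=\tau(\mathcal D,U)$, a known function of the year's data and an independent random number $U$. It may be a fixed date, or a randomly chosen acquisition at which $s$ is hidden when there is one.

An imputation rule is a function $f(\mathcal D,\tau)$ with values in $[-1,1]$. It may use every pixel and every cloud mask of the year. The ideal rule is $f^*=E\{X(s,\tau)\mid\mathcal D,\tau\}$. With $\|\cdot\|$ the $L^2$ norm under the law of $(\mathcal D,\tau)$, the mean squared prediction error of $f$ exceeds that of $f^*$ by $\|f-f^*\|^2$.

To compare rules we need $E\{fX(s,\tau)\}$. In the Poisson design, define $\Gamma(f)$ by modifying each summand of (5) in three steps.

1. Delete the records $Z_{j_1},\dots,Z_{j_l}$, leaving $\mathcal D'$.
2. Evaluate the summand at $t=\tau'=\tau(\mathcal D',U)$.
3. Multiply it by $f(\mathcal D',\tau')$.

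Given a finite family $\mathcal F$ and a level $\alpha$, split the years into $\lceil8\log(|\mathcal F|/\alpha)\rceil$ groups of nearly equal size. The selected rule $\hat f$ minimizes the median of the group averages of $f(\mathcal D,\tau)^2-2\Gamma(f)$.

### 4.5. Implementation.

The vector $\mathbf v_k$ has $2d^2+2d$ coordinates. The sums in (5) are linear combinations of the coefficients of degree at most $k$ in $\prod_j\{1+\mathbf u^{\top}\mathbf v_k(Z_j)\}$. A pseudo-value therefore costs time linear in $N_i$ and polynomial in $K$. The criterion $\Gamma(f)$ is more expensive, since it evaluates $f$ on subsets of the year's records.

## 5. Theory.

Conditions (A1)–(A5) in Subsection A.2 formalize Section 3. Let $\mathbb M$ be the set of all laws that satisfy them for given $S_D$, design, $f_T$, $r$, $p$, $\ell$ and $\sigma$. The first result concerns a single year.

**Proposition 1.** *Assume (A1)–(A5). There is a constant $C_*$ such that the following holds when $K\ge1$, $h_0\ge C_*\ell$ and, in the fixed design, $K\le N$. Almost surely, for all $t$,*

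$$|E\{\check X_K(s,t)\mid W\}-x(t)|\le CK^{4d+1}\rho^K\|x\|_r,\tag{7}$$

$$\operatorname{var}\{\check X_K(s,t)\mid W\}\le CK^3(\|x\|_r^2+\sigma^2)\exp\Big\{\frac r{4\kappa}\log_+^2\frac{CK}{Nh_0}\Big\}.\tag{8}$$

For $a\ge0$, define

$$\omega(a)=\ell^r+\rho^N\mathbf 1\{\text{fixed design}\}+N^{-r}e^{-2\sqrt{r\kappa a}}.$$

Put $\Lambda_n=\log_+(nN^{-2r})$, $\delta_n=n^{-1/2}+\omega(\Lambda_n)$ and $L_n=\log(e+1/\delta_n)$.

**Theorem 1.** *Assume (A1)–(A5), in either design. For all $n\ge1$, $N\ge1$, $\ell\in[0,1]$ and $(s,t)$,*

$$c\,\delta_n\le\inf_{\tilde\mu}\sup_{\mathbb M}\big[E\{\tilde\mu-\mu(s,t)\}^2\big]^{1/2}\le C\delta_nL_n^{\gamma},\qquad\gamma=4d+1+r.$$

*The infimum is over all estimators based on $\mathcal D_1,\dots,\mathcal D_n$. The upper bound is attained by $\hat\mu$.*

Consider $\ell=0$, the Poisson design and $N\le n^{1/(2r)}$. Noninformative sampling gives the rate $N^{-r}e^{-r\Lambda_n/(2r+1)}$, and observing every year on one common grid gives $N^{-r}$ (Cai and Yuan, 2011). Informative clouds give $N^{-r}e^{-2\sqrt{r\kappa\Lambda_n}}$. They thus destroy most of the benefit of random acquisition times, but enough remains for consistency at fixed $N$.

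The terms $\ell^r$ and $\rho^N$ do not vanish with $n$. They come from pairs of models with identical observable laws, so they measure a failure of identification. In every pair used for the lower bound, the two models have the same law of times and cloud masks. Knowing that law would not improve the rate.

**Theorem 2.** *Assume (A1)–(A5) with the Poisson design. For all $n\ge1$, $N\ge1$, $\ell\in[0,1]$, $(s,t)$ and $(s',t')$,*

$$c\,\delta_n\le\inf_{\tilde G}\sup_{\mathbb M}\big[E(\tilde G-G)^2\big]^{1/2}\le C\delta_nL_n^{2\gamma+2}.$$

*The upper bound is attained by $\hat G$.*

**Theorem 3.** *Assume (A1)–(A5) with the Poisson design, and allow the constants to depend also on $N$.*

*(a) Let $\mathcal F$ be a finite family of imputation rules, chosen independently of the $n$ years. Let $\alpha\le1/4$, and suppose $n'=n/\log(|\mathcal F|/\alpha)\ge3$. For a suitable $K$, with probability at least $1-\alpha$,*

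$$\|\hat f-f^*\|\le\min_{f\in\mathcal F}\|f-f^*\|+C(\log n')^{C}\Big(\ell^r+e^{-2\sqrt{r\kappa\log n'}}\Big).$$

*(b) Let the target date be fixed. For every $n$ there are two laws in $\mathbb M$ such that every learned rule $\tilde f$, under at least one of them, satisfies*

$$\|\tilde f-f^*\|\ge c\Big(\ell^r+e^{-2\sqrt{r\kappa\log n}}\Big)$$

*with probability at least $1/3$.*

Part (b) shows that the remainder in (a) is sharp up to logarithms, already for a family of two rules that contains $f^*$.

Part (a) also gives consistency for the ideal imputation when $\ell=0$ and $|X|\le1$. Take a fixed countable family of simple functions that is dense, under every law, among $[-1,1]$-valued rules. Use its first $n$ members and $\alpha=1/n$. Then $\|\hat f-f^*\|\to0$ in probability.

## 6. Discussion.

With random acquisition times, smooth curves and condition (2), clear-sky bias can be corrected without modeling how the clouds depend on the ground. Theorem 1 gives both the part of the bias that cannot be identified and the cost of removing the rest.

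The results have several limitations.

- The gain over $N^{-r}$ comes from acquisitions that happen to fall close together. It is not claimed for a perfectly regular revisit schedule.
- We assume smooth sample paths, whereas Zhu, Zhu and Dai (2022) assume a smooth mean and covariance. Errors must be centered given the cloud mask, which excludes undetected thin cloud.
- The procedures use $r$, $p$, $\ell$ and $f_T$. We have not optimized the constants or studied numerical performance.
- The logarithmic gaps remain open, as do the analogues of Theorems 2 and 3 for the fixed design.

## APPENDIX A: THEORETICAL RESULTS

### A.1. Definition of the Smoothers.

Let $\phi_{k1},\dots,\phi_{kd}$ be a basis of $\mathcal P$ that is orthonormal for $\|g\|_{(k)}^2=h_k^{-1}\int_{I_k}g^2$. Define

$$\mathcal K_k(u)=h_k^{-1}\mathbf 1(u\in I_k)\sum_l\phi_{kl}(u)\phi_{kl}\in\mathcal P,\qquad A_kx=\int x(u)\pi(u)\mathcal K_k(u)\,du.$$

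Let $H_k$ be the restriction of $A_k$ to $\mathcal P$.

Consider a record with time $T$, indicator $V=\mathbf 1(s\in O)$ and value $Y$ at $s$. Given $W$, the operator $g\mapsto Vg(T)\mathcal K_k(T)/f_T(T)$ is unbiased for $H_k$, and $VY\mathcal K_k(T)/f_T(T)$ is unbiased for $A_kx$. Let $\mathbf v_k(Z)$ list these objects for windows $k$ and $k-1$, in the basis $(\phi_{kl})_l$. Its conditional mean is

$$\mathbf m_k=(H,H',a,a')=(H_k,H_{k-1},A_kx,A_{k-1}x).$$

The ratio $h_k/h_{k-1}$ is constant. Hence $\|\cdot\|_{(k)}$, $\|\cdot\|_{(k-1)}$ and the supremum norm on $I_k$ are uniformly equivalent on $\mathcal P$. In particular, $H$ and $H'$ are bounded, and the matrix and vector parts of $\mathbf v_k$ satisfy

$$|\mathbf v_k^{\rm mat}|\le Ch_k^{-1}\mathbf 1(T\in I_k),\qquad|\mathbf v_k^{\rm vec}|\le Ch_k^{-1}\mathbf 1(T\in I_k)|VY|.\tag{9}$$

Write $\chi(z)=\det(z-H')=\sum_{j=0}^dc_jz^j$, and put

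$$\chi_1(z)=\sum_{j=1}^dc_jz^{j-1},\qquad\chi_2(z)=\sum_{j=2}^dc_j\sum_{l=1}^{j-1}z^{j-1-l}H'^{\,l-1}.$$

Multiplying out and using the Cayley–Hamilton theorem gives

$$(z-H')^{-1}=\{\chi_1(z)+\chi_2(z)H'\}/\chi(z).\tag{10}$$

For a contour enclosing the eigenvalues of $H$ and $H'$, define

$$\Theta_k(x)=\frac1{2\pi\mathrm i}\oint(z-H)^{-1}\Big[q_{k-1}(z)\frac{\chi_1(z)(a'-a)+(H'-H)\chi_2(z)a'}{\chi(z)}+\frac{q_{k-1}(z)-q_k(z)}{z}\,a\Big]dz.\tag{11}$$

This is an element of $\mathcal P$, and $\theta_k$ is its value at $t$. For $d=1$, the definition reduces to (4).

### A.2. Technical Conditions.

(A1) The pairs $(W_i,\mathcal D_i)$ are i.i.d., and $X_i$ is a function of $W_i$. The count $N_i$ is independent of $W_i$. It either equals an integer $N\ge1$ or is Poisson with mean $N\ge1$.

(A2) Given $W_i$ and $N_i$, the records are i.i.d. with a law depending only on $W_i$. Their times have a known density $f_T$ on $[0,1]$, which does not depend on $W_i$ and is bounded above and away from zero.

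(A3) Given $(W_i,T_{ij},O_{ij})$, each error $\epsilon_{ij}(s)$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$.

(A4) $E\|X_i(s,\cdot)\|_r^4\le1$ for every $s$.

(A5) Condition (2) holds almost surely for every $s$, with $p\in(0,1)$ and $\ell\in[0,1]$.

### A.3. Proofs of Main Results.

We use four lemmas, which are proved in Subsection A.4.

**Lemma 1.** *$\Theta_k$ is a real polynomial in $\mathbf m_k$ of degree at most $k$, and it is linear in $(a,a')$. For $P\in\mathcal P$,*

$$\Theta_k(P)=\{q_{k-1}(H_{k-1})-q_k(H_k)\}P.$$

**Lemma 2.** *Suppose $h_0\ge C_*\ell$, with $C_*$ large enough.*

*(a) At the true $(H,H')$, $|\theta_k|\le Ck^{4d}\rho^k(|a|+|a'|)$. Also $\|q_K(H_K)\|\le C\rho^K$.*

*(b) For complex matrices within distance $c$ of $(H,H')$, and all complex $a,a'$, $|\theta_k|\le C(|a|+|a'|)$.*

*(c) The forms $\Phi_{kl}$ have norm at most $C^k$.*

**Proof of Proposition 1.** Let $P\in\mathcal P$ be the Taylor polynomial of $x$ at $t$. Then $|x-P|\le\|x\|_rh_k^r$ on $I_k$. By linearity and Lemma 1,

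$$\sum_{k=1}^K\Theta_k(x)=P-q_K(H_K)P+\sum_{k=1}^K\Theta_k(x-P).$$

Evaluate this at $t$, where $P(t)=x(t)$. By Lemma 2(a), the second term is at most $C\rho^K\|x\|_r$. The $k$th summand is at most $Ck^{4d}\rho^kh_k^r\|x\|_r=Ck^{4d}\rho^K\|x\|_r$. This proves (7).

For (8), condition on $W$. The statistic is linear in the observed values, so we may rescale them to make $\|x\|_r^2+\sigma^2=1$. Then $\mathbf m_k$ is bounded, and (9) gives $E|\mathbf v_k|^2\le C/h_k$.

Let $\Psi_l$ be the $l$th derivative of $\theta_k$ at $\mathbf m_k$, divided by $l!$. By Lemma 2(b), $|\theta_k|\le C$ on a complex ball of radius $c$ about $\mathbf m_k$. Apply Cauchy's inequality in $l$ directions, each with radius $c/l$. This gives $\|\Psi_l\|\le C(l/c)^l/l!\le C(e/c)^l$.

Let $\check\theta_k$ be the $k$th term of (5). Hoeffding's (1948) decomposition for the fixed design, and the Fock space variance formula for the Poisson design (Last and Penrose, 2018, Chapter 18), give respectively

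$$\operatorname{var}\check\theta_k=\sum_{l=1}^k\binom Nl^{-1}E\Psi_l\{\mathbf v_k(Z_1)-\mathbf m_k,\dots,\mathbf v_k(Z_l)-\mathbf m_k\}^2,$$

$$\operatorname{var}\check\theta_k=\sum_{l=1}^k\frac{l!}{N^l}\,E\Psi_l\{\mathbf v_k(Z_1),\dots,\mathbf v_k(Z_l)\}^2,$$

with independent records $Z_1,\dots,Z_l$. Both coefficients are at most $(l/N)^l$. Therefore

$$\operatorname{var}\check\theta_k\le C\sum_{l=1}^k\Big(\frac{Cl}{Nh_k}\Big)^l\le Ck\max\Big\{1,\Big(\frac{CK}{Nh_k}\Big)^k\Big\}.$$

Since $h_k=h_0e^{\kappa k/r}$,

$$k\log\frac{CK}{Nh_k}=k\log\frac{CK}{Nh_0}-\frac{\kappa k^2}r\le\frac r{4\kappa}\log_+^2\frac{CK}{Nh_0}.$$

Summing the $K$ standard deviations proves (8). In the Poisson design, the argument is valid for every $N>0$. □

**Lemma 3.** *Let $a\ge0$, $\delta\ge\omega(a)$ and $L=\log(e+1/\delta)$. There is a nonrandom $K\ge0$ such that*

$$|E(\check X_K\mid W)-x(t)|\le CL^\gamma\delta\|x\|_r,\qquad E(\check X_K^2\mid W)\le CL^3e^a(\|x\|_r^2+\sigma^2).$$

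The lower bounds use the following pair of experiments. Let $b$ be a fixed function, $\xi$ a random sign, and $\pi$ a random visibility function, possibly dependent on $\xi$. An image taken at time $u$ is wholly visible with probability $\pi(u)$ and wholly hidden otherwise. Under $P_\pm$, one or two specified pixels carry the curve $\pm\xi b$, and all other pixels carry zero. The errors are independent $N(0,\sigma^2)$.

**Lemma 4.** *Fix $t$, and let $\Delta$ be any one of the terms of $\delta_n$. There are $b\ge0$ with $\|b\|_r\le1/2$, and $(\xi,\pi)$ satisfying (2), such that $b(t)E\xi\ge c\Delta$ and the Kullback–Leibler divergence between the laws of one year's data under $P_+$ and $P_-$ is at most $1/(5n)$.*

By Pinsker's inequality, the laws of $n$ years are then within total variation distance $1/3$. Every test between them errs with probability at least $1/3$ under one of the two.

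**Proof of Theorem 1.** Let $A$ be the smallest integer $a\ge0$ with $N^{-r}e^{-2\sqrt{r\kappa a}}\le e^{4r\kappa}\delta_n$. Since $N\ge1$, we have $A\le CL_n^2$.

The number $a_*=(\sqrt{\Lambda_n}-2\sqrt{r\kappa})_+^2$ satisfies the same inequality, so $A\le a_*+1$. If $a_*>0$, then

$$n^{-1/2}e^{a_*/2}=e^{2r\kappa}N^{-r}e^{-2\sqrt{r\kappa\Lambda_n}}.$$

If $a_*=0$, the left side equals $n^{-1/2}$. In both cases,

$$\omega(A)\le C\delta_n,\qquad e^A/n\le C\delta_n^2,\qquad A\le CL_n^2.\tag{12}$$

Apply Lemma 3 with $a=A$ and $\delta=\max\{\omega(A),\delta_n\}$. By (A4), the average of the pseudo-values has bias at most $CL_n^\gamma\delta_n$ and variance at most $CL_n^3\delta_n^2$. Truncation can only help, because $|\mu|\le1$.

For the lower bound, apply Lemma 4 to the largest term of $\delta_n$. Both laws belong to $\mathbb M$, and their means at $(s,t)$ are $\pm b(t)E\xi$. An estimator with error less than $b(t)E\xi$ identifies the sign. Under one of the laws it fails to do so with probability at least $1/3$. □

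**Proof of Theorem 2.** Take $A$ as in (12). Obtain $U_a$ and $U'_a$ from Lemma 3 with Poisson mean $N/2$ and $\delta=\max\{\omega(a),\delta_n\}$. Halving $N$ changes $\omega$ by at most a constant factor.

Write $y=X(s,t)$ and $y'=X(s',t')$. Let $\beta_a$ and $\beta'_a$ be the conditional biases of $U_a$ and $U'_a$. Conditional independence and cancellation in (6) give

$$E(S\mid W)-yy'=y\beta'_A+y'\beta_A+\sum_{a+a'=A}\beta_a\beta'_{a'}-\sum_{a+a'=A-1}\beta_a\beta'_{a'}.$$

Lemma 3 gives $|\beta_a|\le CL_n^\gamma(\delta_n+N^{-r}e^{-2\sqrt{r\kappa a}})\|X(s,\cdot)\|_r$, and likewise for $\beta'_a$. If $a+a'\ge A-1$, then $\sqrt a+\sqrt{a'}\ge\sqrt A-1$. Hence (12) and (A4) yield $E|\beta_a\beta'_{a'}|\le CL_n^{2\gamma}\delta_n$.

There are $2A+1$ such products, so the bias of $S$ is at most $CL_n^{2\gamma+2}\delta_n$. Similarly, $ES^2\le C(A+1)^2L_n^6e^A$. The upper bound follows from (12) and Theorem 1.

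For the lower bound, use Lemma 4 with the curves at $s$ and $s'$ replaced by $\zeta(1/2\pm\xi b)$, where $\zeta$ is an independent fair sign. Given $\zeta$, this is a one-to-one transformation of the original experiment, so the divergence does not increase. The means are zero. The two covariances differ by $\{b(t)+b(t')\}E\xi\ge c\delta_n$. □

**Proof of Theorem 3.** (a) We may assume that $n'$ exceeds a large constant and that $\ell$ is below a small one. Otherwise the claim follows from $\|\hat f-f^*\|\le2$.

Write $\theta(t)=\sum_k\theta_k$ for the target date $t$. Given $W$, the records form a Poisson process. By the multivariate Mecke equation (Last and Penrose, 2018, Chapter 4), summing over deleted tuples is equivalent in expectation to integrating over independent new records, with $\mathcal D'$ distributed as $\mathcal D$. Thus

$$E\Gamma(f)=E\{f(\mathcal D,\tau)\theta(\tau)\}.$$

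Put $\bar f=E\{\theta(\tau)\mid\mathcal D,\tau\}$. The criterion $f^2-2\Gamma(f)$ has mean $\|f-\bar f\|^2-\|\bar f\|^2$. Because (7) is uniform in $t$,

$$\|\bar f-f^*\|\le CK^{4d+1}\rho^K.\tag{13}$$

We next bound the second moment of the criterion. Each monomial of $\Phi_{kl}$ contains exactly one vector coordinate. By (9) and Lemma 2(c), a summand of $\Gamma(f)$ is therefore at most

$$C^kh_k^{-l}\,\mathbf 1\{\operatorname{diam}(T_{j_1},\dots,T_{j_l})\le h_k\}\sum_{g=1}^l|V_{j_g}Y_{j_g}|$$

in absolute value, whatever $\tau'$ is. The event in this bound has probability at most $(Ch_k)^{l-1}$. There are at most $N_1^l$ tuples, and $EN_1^{2l}\le(N+2l)^{2l}$.

Apply Minkowski's inequality conditionally on $N_1$. The $(k,l)$ term of $\Gamma(f)$ then has $L^2$ norm at most $(CK)^{K+1}h_k^{-(k+1)/2}$. Now $h_k^{-1}\le C^K$ and $h_k^{-k}=e^{\kappa k(K-k)/r}\le e^{\kappa K^2/(4r)}$. The variance of the criterion is thus at most

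$$\mathcal V(K)=\exp\{\kappa K^2/(4r)+CK\log(eK)\}.$$

By Chebyshev's inequality, each group average is within $\eta=C\{\mathcal V(K)/n'\}^{1/2}$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound show that all $|\mathcal F|$ medians are within $\eta$ with probability at least $1-\alpha$. On that event $\|\hat f-\bar f\|^2\le\min_f\|f-\bar f\|^2+2\eta$, and so

$$\|\hat f-f^*\|\le\min_f\|f-f^*\|+2\|\bar f-f^*\|+\sqrt{2\eta}.\tag{14}$$

Let $y=\log n'$ and $K_1=\lfloor2\sqrt{ry/\kappa}-C'\log y\rfloor$. Then

$$\frac{\kappa K_1^2}{4r}\le y-\frac{\kappa C'}{4r}K_1\log y.$$

For $C'$ large enough, it follows that $\mathcal V(K_1)/n'\le\rho^{4K_1}$. Take the largest $K\le K_1$ with $\rho^{K/r}\ge C_*\ell$. Then $\sqrt\eta\le C\rho^{K_1}$ and $\rho^K\le C(\rho^{K_1}+\ell^r)$. Finally, $\rho^{K_1}\le Cy^{\kappa C'}e^{-2\sqrt{r\kappa y}}$. Substituting these bounds in (13) and (14) proves (a).

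(b) Use construction (i) or (ii) in the proof of Lemma 4, whichever has the larger term. Consider the event that the new year has no acquisition in the interval $I$ of that construction. It has probability at least $e^{-N}$.

On this event the data are independent of $\xi$ and have the same law under $P_+$ and $P_-$. The ideal rules there are $f^*_\pm=\pm b(t)E\xi$. For every $\tilde f$, the triangle inequality on this event gives

$$\|\tilde f-f_+^*\|_{P_+}+\|\tilde f-f_-^*\|_{P_-}\ge2e^{-N/2}b(t)E\xi.$$

The testing bound after Lemma 4 completes the proof, since $\Lambda_n\le\log n$. □

### A.4. Proof of Lemmas.

**Proof of Lemma 1.** The ratio $(q_{k-1}-q_k)/z$ is a polynomial of degree $k-1$, because both polynomials equal one at zero. The second part of (11) is this polynomial evaluated at $H$ and applied to $a$. It has degree at most $k$.

In the first part, the function multiplying $q_{k-1}(z)$ is jointly homogeneous of degree $-1$ in $(z,H,H',a,a')$. Its denominators are monic in $z$. In its expansion at infinity, the coefficient of $z^{-1-j}$ is therefore a real homogeneous polynomial of degree $j$ in $\mathbf m_k$. Integrating against $q_{k-1}$ gives degree at most $k-1$. Linearity in $(a,a')$ is immediate.

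If $x=P$, then $a=HP$ and $a'=H'P$. By (10), the first part of (11) equals

$$\frac1{2\pi\mathrm i}\oint q_{k-1}(z)(z-H)^{-1}(H'-H)(z-H')^{-1}P\,dz=\{q_{k-1}(H')-q_{k-1}(H)\}P,$$

using the resolvent identity. The second part equals $\{q_{k-1}(H)-q_k(H)\}P$. Adding them proves the claim. □

**Proof of Lemma 2.** The operator $H_k$ is self-adjoint for $\|\cdot\|_{(k)}$, with quadratic form $h_k^{-1}\int_{I_k}\pi g^2$. Its eigenvalues are at most one. If $\ell=0$, they are at least $p$.

If $\ell>0$, partition $I_k$ into intervals $J$ with lengths in $[\ell,2\ell]$. By (2), $\int_J(\pi-p)g^2\ge-|J|\operatorname{osc}_J(g^2)$. The total variation of $g^2$ on $I_k$ is at most $C\|g\|_{(k)}^2$. The eigenvalues are therefore at least $p-C\ell/h_k$.

Set $\eta_k=p/(2k^2)$. Since $h_k/h_0$ grows geometrically, a large $C_*$ places the eigenvalues of both $H_k$ and $H_{k-1}$ in $[p-\eta_k/2,1]$, for every $k\ge1$.

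For $0<\eta\le p/2$, let $\mathcal E_\eta$ be the ellipse with foci $p$ and $1$ that passes through $p-\eta$. On it $|z|\ge p/2$. Its distance from $[p-\eta/2,1]$ is at least $\eta/2$, because the sum of the distances to the foci is 2-Lipschitz. On and inside it,

$$|q_j(z)|\le\frac{\cosh(j\vartheta)}{\cosh(j\kappa)},\qquad\text{where }\cosh\vartheta=1+\frac{2\eta}{1-p}.\tag{15}$$

Here $\vartheta\le\min(\kappa,C\sqrt\eta)$.

For (a), integrate (11) over $\mathcal E_{\eta_k}$. By (15), $|q_{k-1}|$ and $|q_k|$ are at most $C\rho^k$ there. Both $|\det(z-H)|$ and $|\chi(z)|$ are at least $(\eta_k/2)^d$. The adjugate of $z-H$ and the remaining factors are bounded. This gives the first claim. The second follows from (15) and self-adjointness.

For (b), use $\mathcal E_{p/2}$, on which $|q_j|\le1$. Both determinants are at least $(p/4)^d$ in modulus there. A complex perturbation of sufficiently small constant size changes them by less than half of this amount. By Rouché's theorem the eigenvalues stay inside, and the integrand remains bounded by $C(|a|+|a'|)$.

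For (c), let $\mathbf m_k$ range over the complex unit ball, and integrate over a circle of large constant radius. This gives $|\theta_k|\le C^k$. Cauchy's inequality at the origin then bounds $\|\Phi_{kl}\|$ by $e^lC^k$. □

**Proof of Lemma 3.** Let $K$ be the largest positive integer with $\rho^K\ge C_1L^r\delta$, or zero if there is none. Here $C_1\ge1$ is a large constant. In either case $\rho^K\le CL^r\delta$, which settles the case $K=0$.

If $K\ge1$, then $K\le L/\kappa$. Since $\delta\ge\omega(a)$, we have $h_0\ge C_*\ell$, and $K\le N$ in the fixed design. Moreover,

$$Nh_0\ge C_1^{1/r}Le^{-2\sqrt{\kappa a/r}}\ge CKe^{-2\sqrt{\kappa a/r}}.$$

The exponential in (8) is therefore at most $e^a$. Both claims follow from Proposition 1, noting that $K^{4d+1}\rho^K$ is bounded. □

**Proof of Lemma 4.** Fix a smooth $\psi\ge0$ supported in $[-1/2,1/2]$ with $\psi(0)=1$. For $0<h\le1$, put

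$$b_h(u)=c_0h^r\psi\{(u-t)/h\},\qquad I=[t-h/2,t+h/2]\cap[0,1].$$

For small $c_0$, $\|b_h\|_r\le1/2$. We treat the four terms in turn.

(i) *The term $N^{-r}e^{-2\sqrt{r\kappa\Lambda_n}}$.* For $k\ge1$, let $p=z_0<\dots<z_k=1$ be the points where $q_k(z_j)=(-1)^j/\cosh(k\kappa)$. Let $w_j$ be the value at zero of the $j$th Lagrange basis polynomial for these nodes. Then $\sum_jw_jg(z_j)=g(0)$ for every polynomial $g$ of degree at most $k$, and $w_j$ has sign $(-1)^j$. Taking $g=q_k$ gives $\sum_j|w_j|=\cosh(k\kappa)$.

Let $(\lambda,\xi)=(z_j,(-1)^j)$ with probability $|w_j|/\cosh(k\kappa)$. Then

$$E\{\xi g(\lambda)\}=g(0)/\cosh(k\kappa)\qquad\text{whenever }\deg g\le k.\tag{16}$$

In particular, $E\xi\ge\rho^k$. Set $b=b_h$, $\pi=\lambda$ on $I$, and $\pi=1$ elsewhere. Condition (2) holds for every $\ell$.

Condition on the acquisition times, and let $J$ of them lie in $I$. Records outside $I$ are independent of $(\lambda,\xi)$ and have the same law under $P_+$ and $P_-$. Consider a pattern in which $v$ specified records among the $J$ are visible. Let $F(\pm1)$ be the density of their values when the curve is $\pm b$. The likelihoods under $P_+$ and $P_-$ differ by

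$$\{F(1)-F(-1)\}\,E\{\xi\lambda^v(1-\lambda)^{J-v}\}.$$

If $v=0$, the first factor vanishes. If $v\ge1$ and $J\le k$, the second vanishes by (16). The conditional laws thus coincide when $J\le k$.

For $J>k$, revealing $(\lambda,\xi)$ bounds the conditional divergence by $4J\|b\|_\infty^2/\sigma^2$. In both designs,

$$E\{J\mathbf 1(J>k)\}\le\frac{E\{J(J-1)\cdots(J-k)\}}{k!}\le(Nh\|f_T\|_\infty)^{k+1}.$$

The divergence for one year is therefore at most $Ch^{2r}(Nh\|f_T\|_\infty)^{k+1}$.

Put $\Lambda=\max(\Lambda_n,1)$, $k=\lceil\sqrt{r\Lambda/\kappa}\rceil$ and $h=c_1e^{-\Lambda/k}/N$. For a small constant $c_1$, the divergence is at most $Cc_1N^{-2r}e^{-\Lambda}\le1/(5n)$. Also

$$b(t)E\xi\ge cN^{-r}e^{-r\Lambda/k-\kappa k}\ge cN^{-r}e^{-2\sqrt{r\kappa\Lambda_n}}.$$

(ii) *The term $\ell^r$, for $\ell>0$.* Take $h=(1-p)\ell$, $b=b_h$ and $\xi=1$. Set $\pi=0$ on $I$ and $\pi=1$ elsewhere. Condition (2) holds. The bump is never seen, so the divergence is zero, and $b(t)=c\ell^r$.

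(iii) *The term $\rho^N$ in the fixed design.* Use the construction in (i) with $h=1$ and $k=N$. Then $J\le k$ always, so the divergence is zero, and $b(t)E\xi\ge c_0\rho^N$.

(iv) *The term $n^{-1/2}$.* Take $b\equiv1/2$, $\pi\equiv1$ and $E\xi=1/(4\sqrt n)$. The divergence between the data laws is at most that between the laws of $\xi$ and $-\xi$. The latter is at most $3(E\xi)^2\le1/(5n)$. □
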